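# The Exact Limit of Self-Correction from In-context Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2024) explain self-correction by showing that a transformer can take Plackett–Luce gradient steps on its own ranked attempts. In their task, the reward is the negative squared distance to an unknown target. We determine the best accuracy that any method can obtain from such rankings. Suppose the target lies in $\mathbb R^d$ with $d\ge2$ fixed, the model makes $N$ attempts, and after each attempt the critic ranks the latest $k$. Then the optimal error is

$$\left((1+o(1))\,\frac{e^{\,1-\gamma+k/N}}{k}\right)^{N/d}$$

as $k\to\infty$, uniformly in $N\ge k$, where $\gamma$ is Euler's constant. The classical bound, which counts rankings, lacks the factor $e^{1-\gamma}$ and is therefore loose by a factor exponential in $N$. The loss arises because informative responses cannot have evenly spaced rewards: locally, their rewards must resemble independent uniform points. The lower bound holds for every linear reward model. A strategy that reuses its attempts as reference points for later ones attains it.

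## 1 Introduction

> "*By weighing, we know what things are light, and what heavy. By measuring, we know what things are long, and what short.*" – Mencius, translated by James Legge

A self-correcting model answers a question, receives criticism, and tries again with its earlier attempts in context. Wang et al. [1] model this loop as *in-context alignment*. They prove that one attention layer can take a gradient step on the Bradley–Terry loss of two responses, and that $k-1$ transformer blocks can do so for the Plackett–Luce (PL) loss of $k$ responses. Both updates depend on the rewards only through their order. The analysis identifies a mechanism but gives no convergence rate. How much could a better update, a deeper network or a better choice of attempts achieve?

A first answer comes from counting [2]. A new response takes one of $k$ positions in the ranking, so it reveals at most $\ln k$ nats about the target. To approach this value, the other responses in the context must divide the possible rewards into nearly equally likely ranges. Those responses were themselves chosen to be informative, so their rewards were unpredictable. Each response thus has two conflicting jobs: it is a measurement when submitted and a reference afterwards.

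We compute the cost of this conflict. It is $1-\gamma\approx0.423$ nats per response. We prove that no adaptive strategy can avoid this loss, and we construct one that loses nothing more. The result covers a sliding context, where convergence is linear and we identify the optimal contraction factor, as well as a context that holds the whole conversation.

## 2 Formulation

### 2.1 Self-correction from Rankings

**Alignment task.** As in [1], all attempts address one query $x$, and the correct response is $\theta=W^*x\in\mathbb R^d$. We assume $\|\theta\|\le1$. A response $y$ has reward $-\|y-\theta\|^2$.

**Strategies.** In round $t=1,\dots,N$, a strategy submits $y_t\in\mathbb R^d$. Put $k_t=\min(t,k)$. The *context* is $C_t=\{t-k_t+1,\dots,t-1\}$. The critic ranks $y_t$ together with the context, breaking ties by index. The only new information is the rank $A_t\in[k_t]$ of $y_t$. After round $N$ the strategy outputs $\hat\theta$. It may use randomness, unlimited computation and all past feedback.

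**Relationship to PL updates.** The PL loss depends only on the responses and their ranking. Hence any procedure built from the updates of [1] is a strategy, whatever its step sizes, number of steps or sampling rule. Our $k$ is the list size called $N$ in [1].

**Relationship to linear reward models.** Ranking by squared error is the same as ranking by the *values*

$$v_t(\theta)=\|y_t\|^2-2\langle y_t,\theta\rangle,$$

which are affine in $\theta$. An *affine strategy* may choose any affine function $v_t$ in round $t$. This includes every reward model $\langle\phi(y),\theta\rangle+b(y)$ with known $\phi$ and $b$.

### 2.2 Theoretical Setup

Let $\varepsilon^*(N,k)$ be the infimum of the $\varepsilon$ for which some strategy satisfies $\Pr(\|\hat\theta-\theta\|\le\varepsilon)\ge1/2$ for every $\theta$. For each random seed there are at most $\prod_tk_t$ outputs. Each is within $\varepsilon$ of at most an $\varepsilon^d$ fraction of the unit ball. This gives the counting bound

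$$\varepsilon^*(N,k)^d\ \ge\ \frac1{2\prod_tk_t}.\tag{1}$$

We write

$$\kappa=e^{\gamma-1}\approx0.655,\qquad L=\sum_{t=1}^N\ln(\kappa k_t)=N\ln k-k-(1-\gamma)N+O(\ln k).$$

Throughout, $o(1)$ refers to $k\to\infty$ and is uniform in $N\ge k$, in the strategy and in the target.

## 3 Main Results

### 3.1 A Simple Case: A Curated Context

Suppose first that the strategy may choose which $k-1$ earlier responses stay in context. It can then keep a *ruler*, a set of responses with evenly spaced rewards. The difficulty is to use the same ruler while the uncertainty about $\theta$ shrinks by many orders of magnitude in all $d$ directions.

Fix a unit $0<g\le k^{-100}$ and put $\delta=1/\lceil\ln^2k\rceil$. Define the *height* of a response by

$$X(y)=\big(\|y-\theta\|^2-\|3e_1-\theta\|^2\big)/g .$$

The critic ranks responses by height. The next lemma produces responses, called *probes*, that repeatedly stretch the remaining uncertainty over the fixed range $[0,1]$.

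**Lemma 3.1 (Magnification).** *Fix $d\ge2$, let $k$ be large, and suppose $\theta$ is known to within $k^{-20}$. Suppose each probe $i$ is answered with a bracket $[c_i,c_i+\ell_i]$ containing its height $X_i$, where $k^{-1.05}\le\ell_i\le2k^{-0.95}$. Put $B_i=(1-3\delta)/\ell_i$. There is a procedure for choosing probes with the following properties.*

*(a) All but at most $d$ probes are the child of one of the two preceding probes. The exceptions have height $1/2+o(1)$. No probe has two children, and at most $d$ never get one. For a child $j$ of $i$, the caller chooses a shift $\xi\in[\delta,2\delta]$ and obtains*

$$X_j=\xi+B_i(X_i-c_i)+E_j(\xi),\qquad |E_j|,\ |E_j'|=O(k^{-0.15}).\tag{2}$$

*In particular, all probes have height in $[\delta/2,1-\delta/2]$.*

*(b) After $n$ probes, $\sum_{i\le n}\ln B_i\le d\ln(1/g)+O(\ln k)+o(1)\,n$.*

*(c) When the procedure stops, it knows $\theta$ to within $k^8g$.*

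With a permanent ruler, this matches counting.

**Proposition 3.2.** *Fix $d\ge2$. With a curated context, if $k\to\infty$ and $N/(k\ln k)\to\infty$, the optimal error is $\big((1+o(1))/k\big)^{N/d}$.*

All proofs are in Appendix B.

### 3.2 Extension to a Sliding Context

In a sliding context the ruler expires. Spending a fraction $f$ of the rounds on renewing it yields about $(1-f)\ln(fk)$ nats per round, which is at most $\ln k-\ln\ln k+O(1)$. To do better, informative responses must also serve as the ruler. Our main result limits how well they can do so.

**Theorem 3.3 (Lower bound).** *Fix $\eta>0$. Let $1\le d\le k^{1/4}$, and let $\theta$ be uniform in the unit ball. Every affine strategy satisfies*

$$\Pr\Big(\|\hat\theta-\theta\|\le e^{-(L+\eta N)/d}\Big)=o(1).$$

**A roadmap to the lower bound.** Given the feedback, $\theta$ is uniform on a convex set. Convexity forces the value of an informative response to be nearly uniform across almost any short run of context values. We organize the context as a forest of binary search trees and deduce that most of it splits into blocks of nearly independent uniform points. The gaps between $n$ such points have entropy about $\ln(\kappa n)$. A strategy can place some responses deliberately to even out the gaps, but each such response loses more information than it recovers.

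**Theorem 3.4 (Matching strategy).** *Fix $d\ge2$ and $\eta>0$. For the squared-error reward, there is a randomized strategy such that, for every $\theta$,*

$$\Pr\Big(\|\hat\theta-\theta\|\le e^{-(L-\eta N)/d}\Big)=1-o(1).$$

Together, the two theorems give

$$\boxed{\ \varepsilon^*(N,k)^{d/N}=(1+o(1))\,\frac{e^{\,1-\gamma+k/N}}{k}\ }\tag{3}$$

for every fixed $d\ge2$. This has three consequences for in-context alignment.

1. **The list size sets the rate.** For $N\gg k$, the best error contraction per $d$ responses is asymptotic to $e^{1-\gamma}/k\approx1.526/k$. For $k=N$ it is asymptotic to $e^{2-\gamma}/N\approx4.149/N$. By (1), Bradley–Terry feedback ($k=2$) cannot contract faster than $1/2$.
2. **Computation cannot recover the loss.** Theorem 3.3 allows arbitrary computation, so it applies to any depth and any number of PL gradient steps.
3. **Choosing what to keep has a precise value.** Over a long run, a sliding context of size $k$ is worth a curated context of size $(\kappa+o(1))k$.

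**Relation to Previous Theoretical Analyses.** Appendix A gives further background. The closest comparisons are these.

- **Mechanism vs. optimal rate.** Wang et al. [1] show that transformers can express one ranking-based update. Equation (3) gives the limit for all such updates.
- **Counting vs. spacing.** The counting argument is due to Teytaud and Gelly [2], who also show that full rankings allow superlinear convergence in particular cases. To our knowledge, (1) was the best lower bound for our setting. Theorem 3.3 raises the error bound by a factor $e^{(1-\gamma-o(1))N/d}$, and Theorem 3.4 shows that this exponent is optimal.

## 4 Conclusion

We determined the optimal accuracy of ranking-based self-correction on the task of [1]. Each response is worth $\ln k_t-(1-\gamma)+o(1)$ nats on average.

The result is asymptotic in $k$ and concerns the information in the rankings. The optimal strategy needs a critic that resolves very small reward differences, and only its final answer is close to the target. It is not PL gradient descent, and we do not claim that trained transformers find it. The optimal constants for deterministic worst-case error and for mean squared error remain open.

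# Appendix

## A Additional Related Work

**Optimization from rankings.** Guarantees for ranking and comparison oracles appear in [5–7], and a discrete ranking model is studied in [4]. Fournier and Teytaud [3] sharpen counting for a batch of points by counting the sign patterns of a hyperplane arrangement. This does not directly improve (1), because here the arrangement changes adaptively after every response. We use their count to bound the cost of side information.

**Feedback coding.** Repeatedly magnifying the remaining uncertainty is the idea behind the Schalkwijk–Kailath scheme [8] and posterior matching [9]. Lemma 3.1 carries it out with responses that must all lie very close to one sphere around the unknown target.

**Random spacings.** The constant $1-\gamma$ in the entropy of uniform spacings is classical [10, 11]. Our contribution is to show that adaptive strategies cannot escape it.

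## B Proofs

Two auxiliary lemmas, on random spacings and on convex sets, are stated and proved in Section B.5.

### B.1 Proof of Lemma 3.1

Put $z=3e_1-\theta$, so that $z_1\in[2,4]$ and $|z_i|\le1$ for $i\ge2$. We describe a response by its offset $h=y-3e_1$. Its height is

$$X(h)=(\|h\|^2+2\langle h,z\rangle)/g.$$

**Straight steps.** Suppose we know $\hat z_1$ with $|\hat z_1-z_1|\le\Delta\le k^{-20}$. Let $h'$ be a probe whose bracket starts at $c'$. Let $1\le|b|\le k^{1.05}$ with $|b|\|h'\|=o(1)$, and let $\xi\in[0,1]$. Set $h=bh'+\beta e_1$, where $\beta$ is the root nearest zero of

$$\beta^2+2\beta(\hat z_1+bh_1')+(b^2-b)\|h'\|^2=g(\xi-bc').$$

This root exists, with $\beta=O(b^2\|h'\|^2+|b|g)$ and $\partial_\xi\beta=O(g)$. Substitution gives

$$X(h)=\xi+b\,(X(h')-c')+2\beta(z_1-\hat z_1)/g.\tag{4}$$

The last term is $O(\Delta(b^2\|h'\|^2/g+|b|))$, and its derivative in $\xi$ is $O(\Delta)$.

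A *run in coordinate $i\ge2$* begins with a probe $ge_i+\beta e_1$. Here $\beta=O(g)$ is chosen from the initial estimate of $z$ to give height $1/2+o(1)$. The run continues with straight steps, each applied to the preceding probe with $b$ equal to that probe's factor $B$. Each step multiplies the $i$-th coordinate of the offset by $B$. Moreover,

$$|h_1|\le|h_i|\quad\text{and hence}\quad\|h\|\le2|h_i|.$$

This follows from $X(h)\in[0,1]$, $|h_i|\ge g$ and $\|h\|=o(1)$, which hold inductively in the runs below.

**Stage 1.** Run in coordinate 2 with $\Delta=k^{-20}$ until $h_2\ge k^3\sqrt g$. The factors used have product at most $k^{4.05}g^{-1/2}$. Then take one straight step with $b=-k^{1/3}$ and $\xi=1/2$. We regard this last probe as having no parent; its height is $1/2+o(1)$. All these steps have $|b|\|h'\|=O(k^5\sqrt g)$, so the error in (4) is small enough for (2).

**Stage 2.** We stay in the plane of $e_1,e_2$, and write $z^\circ$ for the projection of $z$ onto it. Let $h''$ and $h'$ be the last two probes, with $h''$ the older. We maintain

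$$\|h''\|\ge k^3\sqrt g,\qquad \rho:=\frac{\|h'\|}{\|h''\|}\in[k^{1/4},k^{5/12}],\qquad\langle h',h''\rangle<0.\tag{5}$$

This holds after Stage 1. We continue while $\|h'\|\le k^{-3}$.

Both probes have height in $[0,1]$, so each satisfies

$$\langle h/\|h\|,z^\circ\rangle=-\tfrac12\|h\|\,(1+O(k^{-6})).\tag{6}$$

Both are thus within angle $O(k^{-3})$ of the line orthogonal to $z^\circ$. Hence $h''=-\sigma h'+p$, where $p\perp h'$, $\sigma=(1+o(1))/\rho$ and $\|p\|=O(k^{-3}\|h''\|)$.

Let $B$ be the factor of $h''$, and let $c'',c'$ be the left ends of the two brackets. The child of $h''$ is $h=Bh''+ah'$, where $a$ is the smaller root of

$$\|Bh''+ah'\|^2-B\|h''\|^2-a\|h'\|^2=g(\xi-Bc''-ac').\tag{7}$$

All coefficients of (7) are known, and any root gives

$$X(h)=\xi+B(X(h'')-c'')+a(X(h')-c').$$

Put $\mu=B\sigma-a$, so that $h=-\mu h'+Bp$. Dividing (7) by $\|h'\|^2$ gives

$$\mu^2+\Big(1-\frac{gc'}{\|h'\|^2}\Big)\mu=B\sigma+\frac B{\rho^2}-\frac{B^2\|p\|^2}{\|h'\|^2}+\frac{g(\xi-Bc''-B\sigma c')}{\|h'\|^2}=(1+o(1))\frac B\rho .$$

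We have $k^{0.53}\le B/\rho\le k^{0.8}$. So the larger root is $\mu=(1+o(1))\sqrt{B/\rho}$, and $\partial_\xi\mu=O(k^{-6})$. It follows that $a=O(k^{0.8})$. Since $|X(h')-c'|\le2k^{-0.95}$, equation (2) holds.

The new ratio is $\rho_{\rm new}=\|h\|/\|h'\|=(1+o(1))\mu$, which lies in $[k^{0.26},2k^{0.4}]$. Also $\langle h,h'\rangle<0$, so (5) persists. Furthermore,

$$B=(1+o(1))\,\rho_{\rm new}^2\,\rho .$$

The ratios telescope to at most $g^{-1/2}$, and each appears with total exponent at most 3. Thus $n$ steps of this stage use factors with product at most $e^{o(1)n}g^{-3/2}$.

At the end, $k^{-3}<\|h'\|\le k^{-2.5}$ and $\|h''\|\ge k^{-3.5}$. By (6), the lines spanned by these two vectors meet at an angle $\Omega(k^{-3})$. Their inner products with $z$ are known to within $g$. Solving these two linear equations gives $z^\circ$ to within $k^7g$.

**Stage 3.** For each $i=3,\dots,d$, run in coordinate $i$ with $\Delta=k^7g$ until $h_i\ge k^{-6}$. Each step has $|b|\|h'\|\le2k^{-4.95}$, so (4) again implies (2). Each run uses factors with product at most $1/g$. Its last probe determines

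$$z_i=\frac{gX(h)-\|h\|^2-2h_1z_1}{2h_i}$$

to within $O(k^7g)$. This proves (c).

The parentless probes are the $d-1$ starting probes and the last probe of Stage 1. The childless probes are the last two of Stage 2 and the last of each run in Stage 3. This completes (a).

For (b), the exponents of $1/g$ add up to $\frac12+\frac32+(d-2)=d$. At any time, the $O(d)$ unused factors contribute $O(\ln k)$ to the sum. ∎

### B.2 Proof of Proposition 3.2

There are at most $k^N$ transcripts, so the lower bound follows as in (1).

For the upper bound, two responses that are mirror images in a hyperplane reveal the side on which $\theta$ lies. Bisection therefore finds $\theta$ to within $k^{-20}$ in $O(\ln k)$ rounds. After that, an offset $\beta e_1$ can realize any prescribed height in $[0,1]$ to within $O(k^{-20})$.

Submit and keep $k-1$ such responses with evenly spaced heights from 0 to 1. They give every probe a bracket of length $(1+o(1))/k$, so $B_i=(1-o(1))k$.

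Fix $\eta>0$ and choose $g$ with $d\ln(1/g)=N(\ln k-\eta)$. There is time for $N-O(k)$ probes, and $k\ln k=o(N)$. By Lemma 3.1(b), the procedure stops within that time. Part (c) gives the claimed error, since $\eta$ is arbitrary. ∎

### B.3 Proof of Theorem 3.3

Fix the random seed, so that the strategy is a finite decision tree. Replace $v_t$ by $v_t+\epsilon t$ for a small generic $\epsilon>0$. This changes the transcript only on a set of arbitrarily small measure, and it makes ties null events. We ignore null events below.

Fix $\eta\in(0,1)$ and an integer $w\ge256$. Put $T=\lfloor k^{1/3}\rfloor$, $\lambda=1/\ln k$ and $t_0=k/\ln k$.

**Step 1: Hints and entropy.** For the analysis only, we add a hint after each round $e$ divisible by $T$. It consists of the signs of

$$v_c-v_a-\tfrac mk(v_b-v_a)\qquad\text{for all rounds }a,b,c\in(e-2k,e]\text{ and }m=0,\dots,k.$$

The hint determines the order of these values. If $v_a<v_c<v_b$, it also determines the *rounded position* $\lceil k(v_c-v_a)/(v_b-v_a)\rceil$. An arrangement of $O(k^4)$ hyperplanes has $k^{O(d)}$ cells, so each hint has conditional entropy $O(d\ln k)$.

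Let $\mathcal F_t$ be generated by all ranks and hints through round $t$. On each atom of $\mathcal F_t$, the target is uniform on a convex body. At round $u$, call an earlier response $a$ *old* if $a\le u-T$, and *recent* otherwise. Orders and rounded positions among old responses with index above $u-2k$ are $\mathcal F_{u-1}$-measurable. So is the order of $C_u$.

Let $H_t\le\ln k_t$ be the entropy of $A_t$ on the current atom of $\mathcal F_{t-1}$. Let $\pi$ be the probability of the atom of $\mathcal F_N$ containing $\theta$. Expand $-\ln\pi$ by the chain rule.

- The hints contribute a nonnegative amount with mean $O(Nd\ln k/T)=o(N)$.
- The ranks contribute $\sum_tH_t$ plus a martingale with variance $O(N\ln^2k)=o(N^2)$.

We will show that

$$\sum_tH_t\le L+4\eta N\quad\text{with probability }1-o(1).\tag{8}$$

Then $\pi\ge e^{-L-5\eta N}$ with probability $1-o(1)$. At most $e^{L+5\eta N}$ atoms are that large, and $\hat\theta$ is constant on each. Hence

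$$\Pr(\|\hat\theta-\theta\|\le\varepsilon)\le o(1)+e^{L+5\eta N}\varepsilon^d.$$

Taking $\varepsilon^d=e^{-L-6\eta N}$ and renaming $\eta$ gives the theorem.

**Step 2: Regular slots.** At round $u$, the context values cut the line into $k_u$ *slots*, and $A_u$ names the slot containing $v_u$. Probabilities in this step are conditional on $\mathcal F_{u-1}$. A slot is *regular* if both of the following hold.

- It has at least $2w$ context values on each side, and the nearest $2w$ on each side are old.
- The interval $J$ between the outermost two of these $4w$ values satisfies
$$\Pr(v_u\in J)\le\lambda\min\{\Pr(v_u\text{ below }J),\ \Pr(v_u\text{ above }J)\}.$$

Round $u$ is *regular* if $v_u$ lands in a regular slot. We need two facts.

*Fact 1. Apart from a set of slots with total probability at most $2/k$, at most $\sqrt k$ slots are irregular.*

The first condition fails for $O(wT)$ slots. For the second, discard the slots whose cumulative probability from either end is below $1/k$. Slots in one residue class modulo $4w-1$ have disjoint intervals $J$. Within a class, each violation of the "below" inequality multiplies the cumulative probability by more than $1+\lambda$. This can happen only $O(\ln^2k)$ times, and the other side is symmetric. The total is $O(wT+w\ln^2k)\le\sqrt k$.

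*Fact 2. Let $G$ be an open interval whose endpoints are infinite or are values of rounds in $(u-2k,u)$. Suppose that, at the true $\theta$, it contains fewer than $2w$ old members of $C_u$ and meets a regular slot. Then its endpoints are finite and old. On the whole current atom, it contains no recent value. Conditional on $v_u\in G$, the relative position of $v_u$ in $G$ has density between $(1+\lambda)^{-2}$ and $(1+\lambda)^2$.*

Indeed, $G\subseteq J$ at the true $\theta$, since otherwise $G$ would contain $2w$ old context values. All recent responses belong to $C_u$, and none lies in the closure of $J$. So the endpoints of $G$ are old. The hints then show that $G\subseteq J$ on the whole atom, and Lemma B.2 gives the density bound.

**Step 3: The context is locally uniform.** Fix $t>t_0$, and let $s=t-k_t+1$ be the first round of $C_t$. We build a forest of intervals.

Cut the line at every $w$-th value of $C_s$, in sorted order. The resulting intervals are the roots. There are at most $k_t/w+1$ of them, and each contains fewer than $w$ members of $C_s$. Now insert $v_s,\dots,v_{t-T}$ in order of time. Each insertion splits the leaf containing it into two children.

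Label a root by its position, and any other node by its creation round and side. There are at most $3k_t$ labels. The *arrivals* of a node are the inserted values inside it. Let $U_1,U_2,\dots$ be their relative positions in the node, in order of time.

*Claim. For each label, each $n\le w$ and each fixed closed set $\Omega\subseteq[0,1]^n$,*

$$\Pr\big(\text{the first $n$ arrivals exist and are regular, and }(U_1,\dots,U_n)\in\Omega\big)\le\operatorname{vol}(\Omega)+o(1).\tag{9}$$

To prove this, let $G$ be the node with that label, and fix $m_1,\dots,m_n\in[k]$. Let $\mathcal E_j$ be the event that its first $j$ arrivals exist, are regular, and have rounded positions $m_1,\dots,m_j$.

Fix $j<n$. Let $O_u$ be the union of the atoms of $\mathcal F_{u-1}$ throughout which:

- $G$ exists and has fixed endpoint indices;
- $G$ has exactly $j$ arrivals before round $u$, and $\mathcal E_j$ holds;
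- the density bound of Fact 2 holds for $v_u$ and $G$.

Suppose $\mathcal E_{j+1}$ occurs, with arrival $j+1$ in round $u$. Since $C_u\subseteq C_s\cup[s,u)$, the node contains fewer than $2w$ members of $C_u$. So Fact 2 applies.

If $G$ is a root, its endpoints are determined by the order of $C_s$. Otherwise its creation round is an endpoint and hence old, so the hints determine both endpoints. Its earlier arrivals are old, so the hints also determine them and their rounded positions. Thus $O_u$ holds.

The events $O_u\cap\{v_u\in G\}$ are disjoint subsets of $\mathcal E_j$. Therefore

$$\Pr(\mathcal E_{j+1})\le\frac{(1+\lambda)^2}{k}\sum_u\Pr(O_u,\ v_u\in G)\le\frac{(1+\lambda)^2}{k}\Pr(\mathcal E_j).$$

Hence $\Pr(\mathcal E_n)\le(1+\lambda)^{2n}k^{-n}$. Summing over the grid cubes that meet the closed set $\Omega$ proves (9).

**Step 4: Most slots lie in good blocks.** A node is *large* if it has more than $w$ arrivals. A *block* is a maximal node that is not large. The number $M$ of blocks equals the number of roots plus the number of large nodes. Let $I_t$ count the irregular rounds in $C_t$. Every large node is of at least one of three kinds.

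- *Both children have at least $\sqrt w$ arrivals.* The nodes with at least $\sqrt w$ arrivals form a forest with at most $k_t/\sqrt w$ leaves. So there are at most $k_t/\sqrt w$ nodes of this kind.
- *One of the first $w$ arrivals is irregular.* A round is among the first $w$ arrivals of at most $w$ nodes, since moving to a parent adds an earlier arrival. So there are at most $wI_t$ such nodes.
- *The first $w$ arrivals are regular, and fewer than $\sqrt w$ of them lie on one side of $U_1$.* By (9), the expected number of these nodes is $(O(w^{-1/2})+o(1))k_t$.

Call a block *good* if it has $n\ge w^{1/4}$ arrivals, all regular, whose relative positions are $\eta$-typical in the sense of Lemma B.1. Let $Z_t'$ count the nodes whose first $n$ arrivals are regular and atypical for some $n\in[w^{1/4},w]$. By (9) and Lemma B.1,

$$\mathbb EZ'_t\le(O_\eta(w^{-2})+o(1))k_t.$$

Let $Y_t$ count the slots of round $t$ that do not lie between the extreme arrivals of a good block. A good block with $n$ arrivals spans at least $n-1$ slots. Every inserted value either splits a large node or lies in a block. Hence

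$$Y_t\le T+(2+w^{1/4})M+wI_t+wZ'_t.$$

Combining these estimates gives

$$Y_t\le4w^2I_t+Z_t,\qquad Z_t\ge0,\qquad\mathbb EZ_t\le\big(O_\eta(w^{-1/4})+o(1)\big)k_t.\tag{10}$$

**Step 5: The entropy of one round.** Consider a good block with $n$ arrivals that spans a regular slot of round $t$. By Fact 2 it contains no recent value, so it spans exactly $n-1$ slots. Put these slots in one group.

The rounded positions of its arrivals are fixed on the atom, and $v_t$ is nearly uniform in the block. So, conditional on this group, the slot probabilities differ from the normalized gaps by $o(1)$. By typicality, their entropy is at most $\ln(\kappa(n-1))+2\eta$.

By Fact 1, the ungrouped slots consist of at most $Y_t+\sqrt k$ slots and a set of probability at most $2/k$. Conditioning on avoiding that set changes the entropy by $o(1)$. Make each remaining ungrouped slot a group of its own.

A distribution whose groups have conditional entropies $H^{(1)},H^{(2)},\dots$ has entropy at most $\ln\sum_ie^{H^{(i)}}$. Since $1/\kappa<2$, we obtain

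$$H_t\le\ln\big(\kappa e^{2\eta}k_t+Y_t+\sqrt k\big)+o(1)\le\ln(\kappa k_t)+2\eta+\frac{2Y_t}{k_t}+o(1).\tag{11}$$

**Step 6: Irregular rounds do not help.** Call $t>t_0$ *weak* if $H_t\le\ln k_t-\sqrt{\ln k}$. Let $S$ count the weak rounds, and let $Q$ count the rounds after $t_0$ that are irregular but not weak.

If $t>t_0$ is not weak, then $H_t\ge\ln k-2\sqrt{\ln k}$. If some set of at most $\sqrt k$ slots has probability $q$, then $H_t\le\ln2+(1-q/2)\ln k$. Together these give $q=O(1/\sqrt{\ln k})$. By Fact 1, $\mathbb EQ=O(N/\sqrt{\ln k})$.

For each $u$, the sum of $1/k_t$ over $t>t_0$ with $u\in C_t$ is at most $\ln\ln k+2$. Now bound $H_t$ by $\ln k_t$ for $t\le t_0$, by the definition for weak rounds, and by (10) and (11) otherwise. This yields

$$\sum_tH_t\le L+2\eta N+o(N)-(\sqrt{\ln k}-1)S+8w^2(\ln\ln k+2)(t_0+S+Q)+2\sum_{t>t_0}\frac{Z_t}{k_t}.$$

For large $k$, the total coefficient of $S$ is negative. The terms involving $t_0$, $Q$ and $Z_t$ are nonnegative, with total mean $(O_\eta(w^{-1/4})+o(1))N$. By Markov's inequality, the inequality in (8) fails with probability at most $O_\eta(w^{-1/4})+o(1)$. That inequality does not involve $w$, and $w$ was arbitrary. This proves (8). ∎

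### B.4 Proof of Theorem 3.4

Fix $\eta\in(0,1/4)$ and set $g=e^{-(L-5\eta N)/d}$ and $\zeta=k^{-1.05}$. For large $k$, we have $g\le k^{-100}$.

**The strategy.** Locate $\theta$ to within $k^{-20}$ as in Section B.2. Submit a ruler with $\lceil k^{0.95}\rceil+1$ evenly spaced heights from 0 to 1, and resubmit it every $\lfloor k/2\rfloor$ rounds. In the other rounds, run Lemma 3.1 with independent shifts uniform on $[\delta,2\delta]$.

Call a response *calibrated* if we know its height to within $\zeta/2$. Ruler marks are calibrated. To bracket a new probe, find its two neighbors among the calibrated context responses, and extend the interval between their estimated heights by $\zeta$ at each end. The bracket contains the true gap between these neighbors and is longer by an amount in $[\zeta,3\zeta]$. A full ruler is in context at every probe, so the length requirement of Lemma 3.1 holds.

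Once the child $j$ of a probe $i$ has a bracket, (2) gives

$$X_i=c_i+(c_j-\xi)/B_i+O(k^{-1.1}),$$

which calibrates $i$. A probe that turns out to be childless is calibrated by bisection against responses of known height, in $O(\ln k)$ rounds. Thus only the latest two probes can be uncalibrated when a new probe is made. Any $k$ consecutive rounds before stopping contain $O(k^{0.95})$ rounds that are not probes.

By Lemma 3.1(c), it suffices to show that the procedure stops by round $N$ with probability $1-o(1)$. Fix $\theta$. All estimates below concern rounds before stopping.

**Positions within brackets are nearly uniform.** Put $R_i=(X_i-c_i)/\ell_i$. Let $j$ be a child of $i$. By (2), given the past, $X_j$ has density $(1+O(k^{-0.15}))/\delta$ on an interval $D_j$. Its endpoints are within $O(k^{-0.15})$ of those of

$$(1-3\delta)R_i+[\delta,2\delta].\tag{12}$$

Calibrated gaps shorter than $k^{-1.02}$ have total length at most $k^{-0.02}$. The gaps containing the endpoints of $D_j$ have length $O(k^{-0.95})$. Every other gap meeting $D_j$ lies inside it and fills all but an $O(k^{-0.03})$ fraction of its bracket. Hence, given the past, $R_j$ is within $O(k^{-0.01})$ of uniform in total variation.

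**The context forms a random ruler.** Divide $[3\delta,1-3\delta]$ into cells of length $\delta^2$, and fix a cell $I$. By (12), there is an interval of values of $R_i$, of length

$$\frac{\delta-\delta^2-O(k^{-0.15})}{1-3\delta},$$

that guarantees $I\subseteq D_j$ for the child $j$ of $i$. If $i$ is itself a child, $R_i$ falls in this interval with conditional probability at least $\delta$.

For the analysis, whenever $I\subseteq D_j$, use an auxiliary coin to *accept* $X_j$ so that accepted heights have density exactly $(1-\delta)/\delta$ on $I$. Starting from any fixed round, successive accepted heights in $I$ are independent and uniform. If this sequence ends, extend it by independent uniform points.

Fix $t\ge\delta k$ and put $n=\lfloor(1-\eta)\delta^2k_t\rfloor$. The context contains $(1-o(1))k_t$ probes. Two applications of Azuma's inequality show that, except with probability $\exp(-k^{\Omega(1)})$:

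- at least $(1-o(1))\delta k_t$ of these probes have $I\subseteq D_j$;
- at least $(1-o(1))\delta^2k_t\ge n+2$ are accepted in $I$.

Apply Lemma B.1 to the first $n$ accepted heights, and take a union bound over the cells. Except with probability $O(1/k)$,

$$\text{every cell contains $n$ calibrated context heights in $\eta$-typical relative position.}\tag{13}$$

**The gain per round.** Call round $t\ge\delta k$ *productive* if (13) holds and the round submits a child $j$ with $D_j\subseteq[3\delta,1-3\delta]$. This is determined before its shift is drawn. The inclusion holds whenever the parent has $R_i\in[4\delta,1-4\delta]$. So the expected number of unproductive rounds is $O(\delta N)$.

Let $\ell(u)$ be the length of the calibrated gap containing the height $u$. Additional points only shorten gaps. In a productive round, (13) therefore gives, for every cell,

$$\int_I\ln\frac1{\ell(u)}\,du\ \ge\ (1-\delta)\,\delta^2\Big(\ln\frac{\kappa(n-1)}{\delta^2}-\eta\Big).$$

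The interval $D_j$ contains at least $1/\delta-3$ cells, and the density of $X_j$ on them is at least $(1-\delta)/\delta$. Passing from gaps to brackets lowers the expected logarithm by at most

$$\frac2\delta\int_{D_j}\frac{3\zeta}{\ell(u)}\,du\le\frac{6\zeta k}{\delta}=o(1).$$

Since $\delta\ln k=o(1)$, every productive round satisfies

$$\mathbb E[\ln B_j\mid\text{past}]\ge\ln(\kappa k_t)-3\eta .$$

Each $\ln B_j$ lies in $[0,1.05\ln k]$, so the associated martingale has variance $O(N\ln^2k)=o(N^2)$. Unproductive rounds lose $O(\delta N\ln k)=o(N)$ in expectation. Consequently, with probability $1-o(1)$, either the procedure has stopped by round $N$ or

$$\sum_j\ln B_j\ge L-4\eta N=d\ln(1/g)+\eta N.$$

The second alternative contradicts Lemma 3.1(b). The error is therefore at most $k^8g\le e^{-(L-6\eta N)/d}$ with probability $1-o(1)$. Renaming $\eta$ completes the proof. ∎

### B.5 Auxiliary Lemmas

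For $n\ge4$ points in $[0,1]$, their *span* is the distance between the extreme points. Let $\mathrm{Ent}$ be the entropy of the $n-1$ consecutive gaps after dividing them by the span. Call the points *$\eta$-typical* if

$$\text{span}>1-n^{-1/2}\quad\text{and}\quad|\mathrm{Ent}-\ln(\kappa(n-1))|<\eta.$$

This condition is open, so the atypical set is closed.

**Lemma B.1 (Uniform spacings).** *A sample of $n$ independent uniform points is $\eta$-typical with probability $1-O_\eta(n^{-9})$.*

*Proof.* The span condition fails with probability at most $2e^{-\sqrt n/2}$. The normalized gaps have the law of $(V_i/V)_{i<n}$, where the $V_i$ are independent standard exponentials and $V=\sum_iV_i$ [10]. Thus

$$\mathrm{Ent}=\ln V-\frac1V\sum_iV_i\ln V_i.$$

We have $\mathbb EV_i=1$ and $\mathbb E[V_i\ln V_i]=\Gamma'(2)=1-\gamma$. Both variables have all moments. By the eighteenth-moment bound for sums, their sample means deviate by any fixed amount with probability $O(n^{-9})$. ∎

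**Lemma B.2 (Thin wedges are uniform).** *Let $\theta$ be uniform on a convex body $K\subset\mathbb R^d$. Let $\alpha,\beta,v$ be affine functions with $\alpha<\beta$ on the interior of $K$, and put $U=(v-\alpha)/(\beta-\alpha)$. Suppose*

$$0<\Pr(0<U<1)\le\lambda\min\{\Pr(U<0),\Pr(U>1)\}.$$

*Then the density of $U$ given $0<U<1$ lies between $(1+\lambda)^{-2}$ and $(1+\lambda)^2$.*

*Proof.* We use the following case of Borell's theorem [12]. Suppose a probability measure $\nu$ has density $\psi^{-(d+1)}$ on an open convex subset of $\mathbb R^d$, with $\psi$ positive and convex. Then for convex sets $A,A'$ of positive measure and $s\in[0,1]$,

$$\frac1{\nu((1-s)A+sA')}\le\frac{1-s}{\nu(A)}+\frac s{\nu(A')}.$$

Move the origin into the interior of $K$, so that $\beta-\alpha$ is a positive multiple of $1+\langle a,\theta\rangle$ for some $a$. The projective map $z=\theta/(1+\langle a,\theta\rangle)$ sends the interior of $K$ onto an open convex set. The density of $z$ is proportional to $(1-\langle a,z\rangle)^{-(d+1)}$, and $U$ is a nonconstant affine function of $z$.

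Let $F$ be the distribution function of $U$. Applying Borell's theorem to parallel half-spaces shows that $1/F$ and $1/(1-F)$ are convex near $[0,1]$. For the density $f=F'$, this means that $f/F^2$ is nonincreasing and $f/(1-F)^2$ is nondecreasing. Hence, for $0\le u<u'\le1$,

$$(1+\lambda)^{-2}\le\Big(\frac{1-F(u')}{1-F(u)}\Big)^2\le\frac{f(u')}{f(u)}\le\Big(\frac{F(u')}{F(u)}\Big)^2\le(1+\lambda)^2 .$$

Normalizing $f$ on $[0,1]$ gives the claim. ∎
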